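\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Fill-and-Trap: Bilevel Optimization with Few Hyperparameters\\ and Few Lower-Level Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalty methods for bilevel hyperparameter optimization repeatedly solve a lower-level training problem. For smooth, possibly nonconvex losses on compact convex sets, and a smooth lower-level value function, the alternating method of PCE-Net reaches an $\epsilon$-stationary point of the penalized problem after $O(\epsilon^{-2})$ such solves. We lower this exponent for every fixed number $d$ of hyperparameters and any number $m$ of model parameters. Under the same assumptions, a deterministic two-stage method needs $O(\log(1/\epsilon))$ solves for $d=1$, $O(\epsilon^{-1/2})$ for $d=2$ (the case of PCE-Net), and $O(\epsilon^{-2(d-1)/(d+1)})$ for $d\ge3$. Up to logarithms, these bounds also hold for a nonsmooth value function, with stationarity measured by the Moreau envelope. The saving is paid for by additional gradient evaluations, whose number is polynomial in $1/\epsilon$ and independent of $m$. For $d=2$, $O(\epsilon^{-7/2})$ evaluations suffice, and we prove that the $O(\epsilon^{-1/2})$ bound on solves is optimal among deterministic methods whose number of evaluations is independent of $m$. All bounds count oracle calls.
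\end{abstract}

\noindent\textbf{MSC codes:} 90C26, 90C60, 68Q25, 65K05

\section{Introduction}\label{sec:intro}
Many learning pipelines have a large number of trainable parameters and only a handful of hyperparameters. Choosing both is a bilevel problem: the upper level (UL) minimizes a validation loss, while the lower level (LL) requires the parameters to minimize a training loss. When the training loss is nonconvex, solving the LL problem to global optimality can be far more expensive than evaluating a gradient. The number of LL solves is then the main cost.

A concrete example is the surrogate model PCE-Net of Fink Shustin et al.~\cite{pcenet}. Its LL variable is a vector of polynomial chaos coefficients, whose length grows combinatorially with the degree and the latent dimension. Its UL variable consists of two numbers, a kernel bandwidth and a regularization weight. The model is trained by bilevel alternating minimization (BAM), which is applied to the penalized problem
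\begin{equation}\label{eq:F}
\min_{\theta\in\Theta,\;c\in\cC}\ F(\theta,c)=f(\theta,c)+\gamma\bigl(g(\theta,c)-v(\theta)\bigr),
\qquad v(\theta)=\min_{c\in\cC}g(\theta,c).
\end{equation}
Here $f$ and $g$ are the UL and LL losses, $\Theta\subset\R^d$, $\cC\subset\R^m$, and $\gamma>0$. Theorem~1 of~\cite{pcenet} assumes that $f$, $g$ and $v$ have Lipschitz gradients and that an approximate LL solver is available. It shows that after $T$ iterations, each with one LL solve, the average squared gradient mapping of $F$ is $O(1/T)$. Accuracy $\epsilon$ therefore takes $O(\epsilon^{-2})$ solves.

This bound makes no use of the fact that $d$ is small. For a smooth function of a few variables, trapping methods are much faster than gradient descent~\cite{bm,hz}, but they do not directly help with~\eqref{eq:F}. Applied to $F$, they work in dimension $d+m$. Applied to $\theta\mapsto\min_cF(\theta,c)$, they need global minimizers of $f+\gamma g$, which the LL solver does not supply. Local minimizers are no substitute, since their values depend on where the local search started and so do not define a function of $\theta$.

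In this paper we remove this obstacle with a method that we call \texttt{Fill-and-Trap}. Its first stage runs a descent method on a rough model of $F$ and raises the model slightly wherever the descent stalls. This takes no LL solves beyond those that build the rough model. The stage ends with an explicit function of $\theta$ alone, which records a list of candidate points. The second stage uses that function to select a nearly stationary candidate by trapping in dimension $d$. For fixed $d$, and with the other problem constants held fixed, we obtain the following.
\begin{itemize}
\item Under the assumptions of~\cite{pcenet}, $T$ solves give a point whose squared gradient mapping is $e^{-\Omega(T)}$ for $d=1$, $O(T^{-4})$ for $d=2$, and $O(T^{-(d+1)/(d-1)})$ for $d\ge3$.
\item Smoothness of $v$ can be dropped. The number of solves grows by at most a polylogarithmic factor, and stationarity is then measured by the Moreau envelope.
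\item For $d=2$ the rate $T^{-4}$ is optimal among deterministic methods whose number of gradient evaluations is bounded independently of $m$.
\end{itemize}
The reduction in solves costs polynomially many additional gradient evaluations, and a parameter controls the exchange; see Table~\ref{tab:rates}. Our constants depend on $d$, so the dimension-free bound of~\cite{pcenet} remains the relevant one when there are many hyperparameters.

\begin{table}[t]
\centering
\caption{Orders of growth in $\epsilon$ for $d=2$. The parameter $q$ ranges over $[\epsilon^{-1/2},\epsilon^{-2}]$. For BAM, the last column counts proximal subproblems.}\label{tab:rates}
\medskip
\begin{tabular}{lccc}
\toprule
 & $v$ smooth & LL solves & Gradient evaluations\\
\midrule
BAM \cite{pcenet} & required & $\epsilon^{-2}$ & $\epsilon^{-2}$\\
Subgradient method \cite{dd,jnj} & not required & $\epsilon^{-4}$ & $\epsilon^{-4}$\\
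Theorem~\ref{thm:main} & required & $q$ & $\epsilon^{-4}/q$\\
Theorem~\ref{thm:main} & not required & $q+\epsilon^{-1/2}\log^{3/2}(1/\epsilon)$ & $\epsilon^{-4}/q$\\
Theorem~\ref{thm:lower} (lower bound) & holds & $\epsilon^{-1/2}$ & any bound free of $m$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outline} Section~\ref{sec:prelims} sets up the problem and reviews earlier work. Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} contains the assumptions, the convergence theorem and the lower bound, together with their proofs.

\section{Preliminaries}\label{sec:prelims}
We begin with the oracle model, a splitting of $F$, and the two stationarity measures. A discussion of related work closes the section.

\paragraph{Notation} The sets $\Theta$ and $\cC$ are nonempty, compact and convex. We take $\Theta$ to have nonempty interior, which only fixes the meaning of $d$. Write $Z=\Theta\times\cC$, $z=(\theta,c)$ and $D=\diam\Theta$. The initial point is $z_0=(\theta_0,c_0)\in Z$, and we translate coordinates so that $\theta_0=0$. Put $\Delta=F(z_0)-\min_ZF$. Norms are Euclidean. For a convex set $X$, $N_X$ is its normal cone and $\iota_X$ its indicator function. In Section~\ref{sec:theory}, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, unless we say that the problem constants are fixed.

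A \emph{solve} is a call to the LL solver. An \emph{evaluation} returns $f,g,\nabla f,\nabla g$ at one point of $Z$. We count these two operations. Projections onto $\cC$, and computations with explicitly known functions and sets in $\R^d$, call neither oracle and are taken to be exact.

\subsection{Splitting the Penalty Function}
Let $L_f$ and $L_g$ be Lipschitz constants of $\nabla f$ and $\nabla g$ on $Z$. The method is given positive numbers
\begin{equation}\label{eq:LG}
L\ge L_f+2\gamma L_g,\qquad G\ge LD+\max_Z\bigl(\|\nabla_\theta f\|+\gamma\|\nabla_\theta g\|\bigr).
\end{equation}
Define
\[
h(z)=f(z)+\gamma g(z)-\tfrac{\gamma L_g}{2}\|\theta\|^2,\qquad
\omega_c(\theta)=\tfrac{\gamma L_g}{2}\|\theta\|^2-\gamma g(\theta,c),\qquad
\omega=\max_{c\in\cC}\omega_c .
\]
Then $F(z)=h(z)+\omega(\theta)$. The gradient of $h$ is $L$-Lipschitz on $Z$. Each $\omega_c$ is convex on $\Theta$, and hence so is $\omega$. Both $\|\nabla_\theta h\|$ and $\|\nabla\omega_c\|$ are at most $G$. Thus $h$ is cheap to evaluate but has many variables, while $\omega$ is expensive but has only $d$.

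If a solve at $y\in\Theta$ returns $\hat c$, one evaluation gives the affine function
\[
\ell_y(x)=\omega_{\hat c}(y)+\ip{\nabla\omega_{\hat c}(y)}{x-y},
\]
which we call a \emph{cut}. It satisfies $\ell_y\le\omega$ on $\Theta$.

\subsection{Stationarity Measures}
When $v$ is differentiable, we use the measure of~\cite{pcenet}, the gradient mapping with parameter $\nu>0$:
\[
\cG(z)=\nu\Bigl(z-\proj_Z\bigl(z-\tfrac1\nu\nabla F(z)\bigr)\Bigr).
\]
In general $F+\frac L2\|\cdot\|^2$ is convex on $Z$, so we can define
\[
P(z)=\argmin_{z'\in Z}\bigl\{F(z')+L\|z'-z\|^2\bigr\},\qquad \cM(z)=2L\|z-P(z)\|.
\]
The quantity $\cM$ is the norm of the gradient of the Moreau envelope~\cite{dd}. If $\cM(z)\le\epsilon$, then $z$ is within $\epsilon/(2L)$ of a point where $F+\iota_Z$ has a subgradient of norm at most $\epsilon$.

\subsection{Related Prior Work}
Gradient descent on~\eqref{eq:F} was analyzed by Shen, Xiao and Chen~\cite{shen}, and Lu and Mei~\cite{lumei} treated convex LL problems through a minimax reformulation. Under stronger conditions on the LL problem, such as strong convexity with Lipschitz Hessians, the dependence on $\gamma$ can be improved~\cite{cmz,jiang}. These analyses are dimension-free, and in high dimension the exponent $2$ cannot be improved for general functions with Lipschitz gradient~\cite{carmon}. If $v$ is nonsmooth, the subgradient method needs $O(\epsilon^{-4})$ solves~\cite{dd,jnj}. That rate is optimal for weakly convex functions in high dimension~\cite{lipan}. Methods for weakly convex functions of few variables appear in~\cite{ddlpy,liuwu}. Separate counts for a cheap and an expensive summand go back to gradient sliding in convex optimization~\cite{lan}.

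Closest to our techniques is the work on stationary points of smooth functions on $[0,1]^d$. Vavasis~\cite{vavasis} proved a deterministic lower bound $\Omega(\epsilon^{-1/2})$ for $d=2$. Bubeck and Mikulincer~\cite{bm} nearly matched it by gradient flow trapping, and reached the exponent $2(d-1)/(d+1)$ with their cut-and-flow method. Hollender and Zampetakis~\cite{hz} removed the logarithm for $d=2$. Recent preprints give further upper and lower bounds in fixed dimension~\cite{fixeddim} and treat higher-order smoothness~\cite{zss}. In all of these results the dimension is the total number of variables.

Our exponents are those of~\cite{bm,hz}, and our second stage adapts their parallel trap and their cut-and-flow scheme. What is new is the reduction that removes the $m$ nonconvex variables using only local gradient information, and the extension of the traps to the nonsmooth functions that this reduction produces. The idea of raising a landscape where a local search stalls is familiar from real-time heuristic search~\cite{korf} and metadynamics~\cite{laio}. There it serves to escape local minima. Here it produces a certificate that is valid for every possible value function at once.

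\section{Fill-and-Trap}\label{sec:method}
Given an accuracy $\epsilon$ and a budget parameter $q\ge1$, set
\begin{equation}\label{eq:params}
n=\frac G\epsilon,\qquad r=\frac{\epsilon}{36L},\qquad \tau=\frac{Lr^2}{4},\qquad \eta=\frac{G^2}{L\,q^{2/d}} .
\end{equation}
The method first spends $O(q)$ solves on a model $W_0$ with $\omega-\eta\le W_0\le\omega$ on $\Theta$. It then runs two stages, which are summarized in Algorithm~\ref{alg:ft}.

\paragraph{Filling} This stage maintains a point $z_t=(\theta_t,c_t)$, a model $W_t$, and the energy $E_t=h(z_t)+W_t(\theta_t)$. It tries to lower the energy by $\tau$, either by returning to $z_0$ or by minimizing
\[
H_t(z)=h(z_t)+\ip{\nabla h(z_t)}{z-z_t}+\tfrac L2\|z-z_t\|^2+W_t(\theta),
\]
which is an upper bound on $h(z)+W_t(\theta)$. If both attempts fail, the model is raised by the concave \emph{cap}
\begin{equation}\label{eq:cap}
\pi_t(y)=W_t(\theta_t)+\tau-\ip{p_t}{y-\theta_t}-L\|y-\theta_t\|^2,\qquad p_t=\nabla_\theta h(z_t),
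\end{equation}
and the vector $c_t$ is stored with the cap. The stage ends when the model has risen by more than $\eta$ somewhere.

\paragraph{Trapping} Let $W$ be the final model and put $\phi=\omega-W$. A cap $\pi_t$ is \emph{active} at $x\in\Theta$ if $\pi_t(x)=W(x)$. Since $W_0\le\omega$, some cap is active at every $x$ with $\phi(x)<0$. The function $\psi_t=\omega-\pi_t$ is $2L$-strongly convex, and we denote its minimizer over $\Theta$ by $y_t^\star$. If $\pi_t$ is active at $x$, then
\begin{equation}\label{eq:psi}
\phi\le\psi_t\ \text{ on }\Theta,\qquad \phi(x)=\psi_t(x)\ge\psi_t(y_t^\star)+L\|x-y^\star_t\|^2 .
\end{equation}
We call $(x,t)$ a \emph{certified pair} if $\pi_t$ is active at $x$ and $\|x-y_t^\star\|\le r$. The second stage finds such a pair by shrinking a box in $\R^d$.

\begin{algorithm}[t]
\caption{Fill-and-Trap}\label{alg:ft}
\begin{algorithmic}
\STATE \textbf{Input}: $z_0$, $\epsilon$, $q$, and the constants in \eqref{eq:LG}.
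\STATE \textbf{1.} Build $W_0$ with $\omega-\eta\le W_0\le\omega$ on $\Theta$ (Lemma~\ref{lem:cuts}(b)).
\STATE \textbf{2.} For $t=0,1,\dots$, while $\max_\Theta(W_t-W_0)\le\eta$, apply the first rule whose condition holds:
\STATE \quad\textbf{(a)} If $h(z_0)+W_t(\theta_0)\le E_t-\tau$, set $z_{t+1}=z_0$ and $W_{t+1}=W_t$.
\STATE \quad\textbf{(b)} If $\min_ZH_t\le E_t-\tau$, take $z_{t+1}\in\argmin_ZH_t$ and set $W_{t+1}=W_t$.
\STATE \quad\textbf{(c)} Otherwise set $z_{t+1}=z_t$ and $W_{t+1}=\max\{W_t,\pi_t\}$.
\STATE \textbf{3.} Find a certified pair $(x,t)$ for the final model $W$ (Lemma~\ref{lem:trap}).
\STATE \textbf{Output}: $\bar z=(x,c_t)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Properties of Fill-and-Trap}
\begin{itemize}
\item The minimization of $H_t$ separates into a projected gradient step in $c$ and an explicit problem in $\theta$. The function $f+\gamma g$ is never minimized globally.
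\item The explicit problems may be nonconvex and are solved globally, but they have only $d$ variables.
\item Rule (a) is not needed for stationarity. It keeps $F(\bar z)$ from exceeding $F(z_0)$ by more than $\epsilon^2/L$, and so controls the LL suboptimality of the output.
\end{itemize}

\section{Theoretical Guarantees}\label{sec:theory}
We number the assumptions as in~\cite{pcenet}. The second one is optional here.

\begin{assumption}\label{a:smooth}
The losses $f$ and $g$ are continuously differentiable near the compact convex set $Z$. Their gradients are Lipschitz on $Z$ with constants $L_f$ and $L_g$.
\end{assumption}
\begin{remark}
Neither loss has to be convex. Convexity of $Z$ is implicit in~\cite{pcenet}, whose proof uses projections and variational inequalities.
\end{remark}

\begin{assumption}\label{a:v}
The function $v$, defined near $\Theta$ by \eqref{eq:F}, is differentiable at each point of $\Theta$, and $\nabla v$ is $L_v$-Lipschitz on $\Theta$.
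\end{assumption}
\begin{remark}
This can fail as soon as two LL minimizers exchange roles. For example, $g(\theta,c)=\theta c$ on $[-1,1]^2$ gives $v(\theta)=-|\theta|$.
\end{remark}

\begin{assumption}\label{a:oracle}
Given $\theta\in\Theta$ and $\delta>0$, a solve returns a point of $\cC$ within distance $\delta$ of $\argmin_{\cC}g(\theta,\cdot)$.
\end{assumption}
\begin{remark}
We use a single tolerance $\delta$, chosen so that
\begin{equation}\label{eq:delta}
\gamma\delta\Bigl(\max_Z\|\nabla_cg\|+L_gD\Bigr)\le\sigma:=\varsigma_d\,\tau,
\end{equation}
where $\varsigma_d\in(0,1/8]$ is a sufficiently small constant depending only on $d$. With the problem constants fixed, $\delta$ can be taken of order $\epsilon^2$. The schedule $\delta_t=1/t$ in~\cite{pcenet} reaches the same order.
\end{remark}

By the \emph{smooth case} we mean that Assumption~\ref{a:v} holds and $L=\nu\ge L_f+\gamma(2L_g+L_v)$. Theorem~1 of~\cite{pcenet} requires $\nu>3L_f+\gamma(6L_g+L_v)$, so every $\nu$ allowed there is allowed here.

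\paragraph{Convergence Rate} Define
\[
S_d=\begin{cases}\log n,&d=1,\\ n^{1/2},&d=2,\\ n^{2(d-1)/(d+1)},&d\ge3,\end{cases}
\qquad\qquad
\lambda_d=\begin{cases}1,&d=1,\\ \log^{3/2}n,&d=2,\\ \log n,&d\ge3.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:smooth} and~\ref{a:oracle} hold. Let $0<\epsilon\le G/2$, $n=G/\epsilon$ and $1\le q\le n^d$. Algorithm~\ref{alg:ft}, with the parameters \eqref{eq:params} and \eqref{eq:delta}, returns $\bar z\in Z$ such that
\[
\cM(\bar z)\le\epsilon,\qquad F(\bar z)\le F(z_0)+\epsilon^2/L .
\]
It uses
\[
O\bigl(q+\lambda_dS_d\bigr)\ \text{ solves}\qquad\text{and}\qquad
O\Bigl(\frac{L\Delta}{\epsilon^2}+\frac{n^{d+2}}{q^{2/d}}\Bigr)\ \text{ evaluations},
\]
where the constants depend only on $d$. In the smooth case we also have $\|\cG(\bar z)\|\le\epsilon$, and the number of solves is $O(q+S_d)$.
\end{theorem}

The proof occupies Sections~\ref{ssec:cuts}--\ref{ssec:proof}. The hypotheses of the theorem are in force throughout them.

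\subsection{Minimizing with Cuts}\label{ssec:cuts}
Let a solve at $y$ return $\hat c$, and let $c^\star$ be an LL minimizer within distance $\delta$ of $\hat c$. Then $\omega(y)-\ell_y(y)=\gamma(g(y,\hat c)-g(y,c^\star))\le\gamma\delta\max_Z\|\nabla_cg\|$. In particular,
\begin{equation}\label{eq:cut1}
\ell_y\le\omega\ \text{ on }\Theta,\qquad \omega(y)\le\ell_y(y)+\sigma .
\end{equation}
In the smooth case, $\omega-\omega_{c^\star}$ is nonnegative near $y$ and vanishes at $y$, so $\nabla\omega(y)=\nabla\omega_{c^\star}(y)$. The slope of $\ell_y$ is therefore within $\gamma L_g\delta$ of $\nabla\omega(y)$. Since $\nabla\omega$ is $L$-Lipschitz, \eqref{eq:delta} gives
\begin{equation}\label{eq:cut2}
\omega(x)\le\ell_y(x)+\sigma+\tfrac L2\|x-y\|^2\qquad(x\in\Theta).
\end{equation}

We will need to compare points from inexact values. Let $\Phi=\omega+U$ with $U$ known, and write $\hat\Phi(y)=\ell_y(y)+U(y)$, so that $\Phi-\sigma\le\hat\Phi\le\Phi$. To \emph{update $x$ by $y$} means to replace $x$ with $y$ if and only if $\hat\Phi(y)+\sigma\le\hat\Phi(x)$. This costs two solves, and the resulting point $x'$ satisfies
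\begin{equation}\label{eq:update}
\Phi(x')\le\Phi(x),\qquad \Phi(x')\le\Phi(y)+2\sigma .
\end{equation}

The next lemma collects variants of classical tools. Part (a) analyzes Kelley's method~\cite{kelley} by a packing argument of the kind used to approximate convex bodies~\cite{bi}. Part (c) is the center-of-gravity method. A \emph{$\beta$-minimizer} is a point whose value is within $\beta$ of the minimum.

\begin{lemma}\label{lem:cuts}
Let $U$ be a known continuous function on $\Theta$, and let $\beta\ge4\sigma$.
\begin{enumerate}
\item[(a)] Let $E\subseteq\Theta$ be nonempty and compact, of diameter at most $s>0$, and contained in a $k$-dimensional affine subspace. A $\beta$-minimizer of $\omega+U$ over $E$ can be found with $O((1+Gs/\beta)^{k/2})$ solves. In the smooth case, $O((1+Ls^2/\beta)^{k/2})$ solves suffice.
\item[(b)] A maximum of cuts $W_0$ with $\omega-2\beta\le W_0\le\omega$ on $\Theta$ can be found with $O((1+GD/\beta)^{d/2})$ solves.
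\item[(c)] If $U$ is a convex quadratic and $\omega+U$ varies by at most $V$ on $\Theta$, then a $\beta$-minimizer over $\Theta$ can be found with $O(\log(2+V/\beta))$ solves.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Start from any one cut, and let $\underline\omega$ denote the maximum of the stored cuts. Choose $y$ minimizing $\underline\omega+U$ over $E$, and solve at $y$. If $\ell_y(y)>\underline\omega(y)+\beta-\sigma$, call the solve \emph{productive}, store its cut, and repeat. Otherwise stop. In that case \eqref{eq:cut1} gives
\begin{equation}\label{eq:kelley}
(\omega+U)(y)\le\min_E(\underline\omega+U)+\beta\le\min_E(\omega+U)+\beta .
\end{equation}

Consider productive solves $i<j$, with points $y_i,y_j$ and cuts $\ell_i,\ell_j$. Let $\xi_i,\xi_j$ be the slopes of these cuts, projected onto the direction space of the subspace. We have $(\ell_j-\ell_i)(y_j)>\beta-\sigma$ by productivity, and $(\ell_j-\ell_i)(y_i)\le\sigma$ by \eqref{eq:cut1}. Subtracting,
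\[
\ip{\xi_j-\xi_i}{y_j-y_i}>\beta-2\sigma\ge\beta/2 .
\]
The points $\sqrt{G/s}\,y_i+\sqrt{s/G}\,\xi_i$ lie in a $k$-dimensional set of diameter at most $3\sqrt{Gs}$. By the inequality $\|a+b\|^2\ge4\ip ab$, their pairwise distances exceed $\sqrt{2\beta}$. A volume comparison gives the first bound. In the smooth case, \eqref{eq:cut2} yields
\[
\beta-\sigma<\omega(y_j)-\ell_i(y_j)\le\sigma+\tfrac L2\|y_j-y_i\|^2 .
\]
The points $y_i$ are then more than $\sqrt{\beta/L}$ apart, which gives the second bound.

(b) Let $\mu=G/D$ and $U_u=\frac\mu2\|\cdot-u\|^2$. Let $u$ range over a $\sqrt{2\beta/\mu}$-net of the ball of radius $2D$ about the origin. Such a net can be chosen with $O((1+GD/\beta)^{d/2})$ points. For each $u$ in turn, run the routine of (a) with $E=\Theta$ and $U=U_u$, keeping the stored cuts between runs. The packing argument did not involve $U$, so it bounds the productive solves of all runs together. Each run has one further solve. This proves the count.

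Let $W_0$ be the final $\underline\omega$, and fix $y\in\Theta$. Let $c^\star$ be an LL minimizer at $y$, and put $\xi=\nabla\omega_{c^\star}(y)$, a subgradient of $\omega$ at $y$. The point $u'=y+\xi/\mu$ has norm at most $2D$. Let $u$ be a nearest net point. For every $x\in\Theta$,
\[
(\omega+U_u)(x)\ge(\omega+U_u)(y)+\mu\ip{u'-u}{x-y}+\tfrac\mu2\|x-y\|^2\ge(\omega+U_u)(y)-\beta .
\]
The first inequality of \eqref{eq:kelley}, for the run belonging to $u$, gives $(W_0+U_u)(y)\ge\min_\Theta(\omega+U_u)-\beta$. Together these show $W_0(y)\ge\omega(y)-2\beta$.

(c) Put $\Phi=\omega+U$ and let $x^\star$ minimize it over $\Theta$. We may assume $V>\beta$. Starting from the body $\Theta$, solve at the centroid $y$ of the current body. Let $\ell$ be the sum of $\ell_y$ and the tangent of $U$ at $y$, so that $\ell\le\Phi$ and $\ell(y)=\hat\Phi(y)$. If $\ell$ is constant, then $y$ is a $\sigma$-minimizer and we stop. Otherwise discard the points with $\ell(x)>\ell(y)$. Each of them has $\Phi(x)>\hat\Phi(y)$.

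By Gr\"unbaum's theorem~\cite{grunbaum}, each step retains at most a fraction $1-1/e$ of the volume. After $O(\log(2+V/\beta))$ steps, some point of $x^\star+\frac{\beta}{2V}(\Theta-x^\star)$ has therefore been discarded. By convexity its value is at most $\Phi(x^\star)+\beta/2$. The centroid with the least $\hat\Phi$ is thus a $(\beta/2+\sigma)$-minimizer.
\end{proof}

\subsection{Analysis of the Filling Stage}
Suppose that rule (c) is applied at time $t$. Then $H_t>E_t-\tau$ on $Z$. Evaluating this inequality at $(y,c_t)$ and using \eqref{eq:cap}, we get
\begin{equation}\label{eq:local}
\pi_t(y)\le W_t(y)+2\tau-\tfrac L2\|y-\theta_t\|^2\qquad(y\in\Theta).
\end{equation}
So a cap raises the model by at most $2\tau$, and it can be active only within distance $r$ of $\theta_t$.

A cap placed in a sharp kink of $W_t$ may add almost no volume under the graph. We therefore count caps by their effect on a Moreau envelope of $W_t$.

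\begin{lemma}\label{lem:fill}
Step 2 of Algorithm~\ref{alg:ft} ends after $O\bigl(\Delta/\tau+n^d(1+\eta/\tau)\bigr)$ iterations.
\end{lemma}

\begin{proof}
By \eqref{eq:local} and the loop condition, $W_t\le W_0+\eta+2\tau$ at all times. Hence, for every $u\in\R^d$, the sequence
\[
e_t(u)=\min_{y\in\Theta}\bigl\{W_t(y)+2L\|y-u\|^2\bigr\}
\]
is nondecreasing in $t$ and rises by at most $\eta+2\tau$ in total.

Suppose that a cap is added at time $t$. Put $u_t=\theta_t-p_t/(4L)$, and let $\|u-u_t\|\le r/6$. Expanding the square about $\theta_t$ gives, for every $y\in\Theta$,
\begin{align*}
\pi_t(y)+2L\|y-u\|^2
&=W_t(\theta_t)+2L\|\theta_t-u\|^2+\tau+4L\ip{u_t-u}{y-\theta_t}+L\|y-\theta_t\|^2\\
&\ge e_t(u)+\tau-4L\|u_t-u\|^2\ \ge\ e_t(u)+\tau/2 .
\end{align*}
Since $W_{t+1}\ge\pi_t$, we obtain $e_{t+1}(u)\ge e_t(u)+\tau/2$.

All points $u_t$ lie in the ball of radius $D+G/(4L)\le2G/L$ about the origin. This ball has an $(r/6)$-net with $O(n^d)$ points. Charge each cap to a net point within distance $r/6$ of $u_t$. No net point is charged more than $2(\eta+2\tau)/\tau$ times. The number of caps is therefore $O(n^d(1+\eta/\tau))$.

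Rules (a) and (b) lower $E_t$ by at least $\tau$, and rule (c) raises it by exactly $\tau$. Moreover $E_0\le F(z_0)$, and $E_t\ge\min_ZF-\eta$ because $W_t\ge\omega-\eta$. So rules (a) and (b) are applied at most $(\Delta+\eta)/\tau$ more times in total than rule (c).
\end{proof}

The next lemma passes from the $d$-dimensional function $\phi$ back to $F$.

\begin{lemma}\label{lem:cert}
If $(x,t)$ is a certified pair and $\bar z=(x,c_t)$, then
\[
\cM(\bar z)\le24Lr,\qquad F(\bar z)\le F(z_0)+2\tau+\phi(x)-\phi(\theta_0).
\]
\end{lemma}

\begin{proof}
Since $\pi_t(x)=W(x)\ge W_t(x)$, inequality \eqref{eq:local} gives $\|x-\theta_t\|\le r$. Hence $\|y_t^\star-\theta_t\|\le2r$. Let $c^+$ minimize the $L$-strongly convex function $H_t(\theta_t,\cdot)$ over $\cC$. This function equals $E_t$ at $c_t$ and exceeds $E_t-\tau$ at $c^+$. Thus $\frac L2\|c^+-c_t\|^2\le\tau$, and so $\|c^+-c_t\|\le r$.

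The optimality conditions for $y_t^\star$ and $c^+$ are
\[
-p_t-2L(y_t^\star-\theta_t)\in\partial(\omega+\iota_\Theta)(y_t^\star),\qquad
-\nabla_ch(z_t)-L(c^+-c_t)\in N_\cC(c^+).
\]
It follows that $F+\iota_Z$ has, at $z^+=(y_t^\star,c^+)$, the subgradient
\[
\zeta=\nabla h(z^+)-\nabla h(z_t)-\bigl(2L(y_t^\star-\theta_t),\,L(c^+-c_t)\bigr),
\qquad\|\zeta\|\le(\sqrt5+\sqrt{17})Lr\le7Lr .
\]
Also $\|z^+-\bar z\|\le\sqrt2\,r$. The $L$-strongly convex function $F+\iota_Z+L\|\cdot-\bar z\|^2$ therefore has a subgradient of norm at most $10Lr$ at $z^+$, and its minimizer $P(\bar z)$ is within $10r$ of $z^+$. This gives $\|\bar z-P(\bar z)\|\le12r$, which is the first claim.

For the second claim, smoothness of $h$ and \eqref{eq:cap} give $h(x,c_t)+\pi_t(x)\le E_t+\tau$. Rule (a) did not apply at time $t$, so
\[
E_t\le h(z_0)+W(\theta_0)+\tau=F(z_0)-\phi(\theta_0)+\tau .
\]
Now substitute both bounds into $F(\bar z)=h(x,c_t)+\pi_t(x)+\phi(x)$.
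\end{proof}

\subsection{Analysis of the Trapping Stage}
The invariant and the box updates below follow~\cite{hz} for $d\le2$ and~\cite{bm} for $d\ge3$. Those papers sample a smooth function on a grid. Since $\phi$ is nonsmooth, we use Lemma~\ref{lem:cuts} in place of the grid, and the convex majorants $\psi_t$ in place of the gradient flow.

\begin{lemma}\label{lem:trap}
A certified pair $(x,t)$ with $\phi(x)\le\phi(\theta_0)+2\sigma$ can be found with $O(\lambda_dS_d)$ solves. In the smooth case, $O(S_d)$ solves suffice.
\end{lemma}

\begin{proof}
Let $x$ maximize $W-W_0$ over $\Theta$. Then $W(x)>W_0(x)+\eta\ge\omega(x)$. Update $x$ by $\theta_0$, with $\Phi=\phi$. By \eqref{eq:update}, we now have $\phi(x)<0$ and $\phi(x)\le\phi(\theta_0)+2\sigma$. No later step increases $\phi(x)$, so a cap is always active at $x$.

\emph{The invariant.} We maintain an axis-parallel box $R$, a point $x\in\Theta\cap R$ and a number $a\in[0,Lr]$ such that
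\begin{equation}\label{eq:inv}
\phi(y)>\phi(x)-a\|y-x\|\qquad\text{for all }y\in\Theta\cap\partial R .
\end{equation}
Initially $R=[-2D,2D]^d$ and $a=0$, and the condition is vacuous. By the triangle inequality, \eqref{eq:inv} is preserved when $x$ is replaced by any $x'\in\Theta\cap R$ with
\begin{equation}\label{eq:move}
\phi(x')+a\|x'-x\|\le\phi(x).
\end{equation}

We stop once $\diam R\le r$. At that moment $(x,t)$ is certified for any cap $\pi_t$ active at $x$. Indeed, suppose that $\|y^\star_t-x\|>r$. Then $y_t^\star\notin R$, so some point $y=x+\alpha(y_t^\star-x)$ with $\alpha\in[0,1]$ lies in $\Theta\cap\partial R$. Convexity of $\psi_t$ and \eqref{eq:psi} give
\[
\phi(y)\le\psi_t(y)\le\phi(x)-\alpha L\|y_t^\star-x\|^2\le\phi(x)-Lr\|y-x\|,
\]
which contradicts \eqref{eq:inv}.

Each round multiplies a longest side of $R$ by $\rho$, where $\rho=2/3$ for $d\le2$ and $\rho=1/2$ for $d\ge3$. At the start of round $j$ the longest side has length $s_j=4D\rho^{\lfloor(j-1)/d\rfloor}$. The number $J$ of rounds needed to reach $\diam R\le r$ is known in advance. Since $D/r\le36n$, we have $J=O(\log n)$. If $J=0$ we are done. Otherwise $s_J>r/\sqrt d$.

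\emph{Rounds for $d\le2$.} Put
\[
b_j=\frac{Lr}{5}\Bigl(\frac1{j^2}+\frac1{(J+1-j)^2}+\frac1J\Bigr),\qquad \beta_j=\frac{b_js_j}{13}.
\]
Then $\sum_{j=1}^Jb_j\le Lr$. Because $s_j\ge(3/2)^{(J-j)/d-1}s_J$, the middle term of $b_j$ ensures $\beta_j=\Omega(\tau)$. So $\beta_j\ge4\sigma$ when $\varsigma_d$ is small enough.

In round $j$, take the two hyperplanes perpendicular to a longest side that divide $R$ into thirds. Let $E_1,E_2$ be their intersections with $\Theta\cap R$. Fix $\Phi=\phi+a\|\cdot-x\|$, where $x$ is the point at the start of the round. For each nonempty $E_i$, find a $\beta_j$-minimizer of $\Phi$ over $E_i$ by Lemma~\ref{lem:cuts}(a), and update the current point by it. By \eqref{eq:update}, the resulting point $x'$ satisfies \eqref{eq:move}, and $\Phi(x')\le\Phi(y)+2\beta_j$ for all $y\in E_1\cup E_2$. The triangle inequality turns the latter into
\[
\phi(y)\ge\phi(x')-a\|y-x'\|-2\beta_j\qquad(y\in E_1\cup E_2).
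\]
Cut $R$ along the hyperplane farther from $x'$, and let $R'$ be the part containing $x'$. Its shortened side has length $2s_j/3$. On the new face we have $\|y-x'\|\ge s_j/6$, so $2\beta_j<b_j\|y-x'\|$. The rest of $\partial R'$ lies in $\partial R$. Thus $(R',x',a+b_j)$ satisfies \eqref{eq:inv}.

For $d=1$ the sets $E_i$ are points, and each round costs $O(1)$ solves. For $d=2$, round $j$ costs $O(1+\sqrt{G/b_j})=O(\sqrt{nJ})$ solves, and the total is $O(\sqrt n\log^{3/2}n)$. In the smooth case it costs $O(1+\sqrt{Ls_j/b_j})=O(1+j\sqrt{s_j/r})$. Since $s_j$ decays geometrically, the total is then $O(J+\sqrt{D/r})=O(\sqrt n)$.

\emph{A descent step.} Let $\pi_t$ be active at $x$. We describe a step that either verifies that $(x,t)$ is certified or finds $y\in\Theta$ with $\psi_t(y)\le\psi_t(x)-\tau$.

The function $\psi_t$ varies by at most $3GD=O(n^2\tau)$ on $\Theta$. Lemma~\ref{lem:cuts}(c) therefore gives a $\tau$-minimizer $y$ with $O(\log n)$ solves. If $\hat\psi_t(y)\le\hat\psi_t(x)-2\tau$, then $y$ has the required decrease. Otherwise
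\[
\psi_t(x)\le\psi_t(y_t^\star)+3\tau+\sigma\le\psi_t(y_t^\star)+Lr^2,
\]
and $(x,t)$ is certified by \eqref{eq:psi}.

In the smooth case one solve is enough. Let $y$ minimize $\tilde\psi=\ell_x-\pi_t+\frac L2\|\cdot-x\|^2$ over $\Theta$. By \eqref{eq:cut1} and \eqref{eq:psi},
\[
\tilde\psi(y)\le\psi_t(y_t^\star)+\tfrac L2\|y_t^\star-x\|^2\le\tilde\psi(x)+\sigma-\tfrac L2\|y_t^\star-x\|^2 .
\]
If $\tilde\psi(y)\ge\tilde\psi(x)+\sigma-2\tau$, this shows that $(x,t)$ is certified. Otherwise \eqref{eq:cut2} gives $\psi_t(y)\le\tilde\psi(y)+\sigma\le\psi_t(x)-\tau$.

\emph{Rounds for $d\ge3$.} Here $a=0$ throughout. In round $j$, take the hyperplane that bisects a longest side, and let $E$ be its intersection with $\Theta\cap R$. If $E$ is empty, keep the half of $R$ containing $x$. Otherwise put $N_j=\lceil(Gs_j/\tau)^{(d-1)/(d+1)}\rceil$. By Lemma~\ref{lem:cuts}(a), an $N_j\tau$-minimizer of $\phi$ over $E$ costs
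\[
O\bigl((1+Gs_j/(N_j\tau))^{(d-1)/2}\bigr)=O(N_j)
\]
solves. Update $x$ by it, so that $\phi(x)\le\min_E\phi+N_j\tau+2\sigma$.

Now make $N_j+1$ descent steps, and stop altogether if one of them certifies a pair. When a step returns $y$, we have $\phi\le\psi_t\le\phi(x)$ on the segment from $x$ to $y$. By \eqref{eq:inv} this segment misses $\partial R$, so $y\in R$. We replace $x$ by $y$, which lowers $\phi(x)$ by at least $\tau$ and preserves \eqref{eq:inv}. After all the steps, $\phi(x)<\min_E\phi$. Hence \eqref{eq:inv} holds for the half of $R$ containing $x$, and we keep that half.

Since $GD/\tau=O(n^2)$ and $s_j$ decays geometrically, $\sum_jN_j=O(n^{2(d-1)/(d+1)})$. Multiplying by the cost of a descent step gives both bounds.
\end{proof}

\subsection{Proof of the Convergence Rate}\label{ssec:proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:LG} and \eqref{eq:params}, we have $GD/\eta\le q^{2/d}$ and $\eta/\tau=72^2n^2q^{-2/d}\ge1$. Lemma~\ref{lem:cuts}(b), with $\beta=\eta/2\ge4\sigma$, shows that Step 1 takes $O(q)$ solves. Step 2 takes no solves, and by Lemma~\ref{lem:fill} it takes $O(L\Delta/\epsilon^2+n^{d+2}q^{-2/d})$ evaluations. Lemma~\ref{lem:trap} bounds the solves in Step 3. Each solve is accompanied by one evaluation. These add $O(n^d)$ evaluations, which is within the stated bound because $q\le n^d$.

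Lemmas~\ref{lem:cert} and~\ref{lem:trap} give
\[
\cM(\bar z)\le24Lr=\tfrac23\epsilon,\qquad F(\bar z)\le F(z_0)+2\tau+2\sigma\le F(z_0)+\epsilon^2/L .
\]

In the smooth case $\nabla F$ is $L$-Lipschitz. Put $\hat z=P(\bar z)$ and $z'=\proj_Z(\bar z-\nabla F(\bar z)/L)$. Optimality of $\hat z$ means that $\hat z=\proj_Z(2\bar z-\hat z-\nabla F(\hat z)/L)$. Projections are nonexpansive, so $\|z'-\hat z\|\le2\|\bar z-\hat z\|$. Therefore
\[
\|\cG(\bar z)\|=L\|\bar z-z'\|\le3L\|\bar z-\hat z\|=\tfrac32\cM(\bar z)\le\epsilon .\qedhere
\]
\end{proof}

\begin{remark}
Fix the problem constants and consider the smooth case. Taking $q=\max\{1,S_d\}$ gives the rates in $T$ listed in Section~\ref{sec:intro}. For $d=1$, the choice $q=\sqrt n$ gives $O(\epsilon^{-1/2})$ solves with only $O(\epsilon^{-2})$ evaluations. For $d=2$, suppose that a solve costs as much as $\kappa\ge1$ evaluations. Then $q=\max\{1,n^2/\sqrt\kappa\}$ gives a total oracle cost of
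\[
O\bigl(\sqrt\kappa\,\epsilon^{-2}+\kappa\,\epsilon^{-1/2}\bigr).
\]
This is never of larger order than the bound $O(\kappa\,\epsilon^{-2})$ for BAM, and it is of smaller order when $\kappa$ and $1/\epsilon$ both grow.
\end{remark}

\begin{remark}
Outside the smooth case, the solver enters only through \eqref{eq:cut1}. For that part of the theorem, Assumption~\ref{a:oracle} can be weakened to accuracy in value, $g(\theta,\hat c)\le v(\theta)+\sigma/\gamma$.
\end{remark}

\subsection{A Lower Bound}
Let $w:[0,1]^d\to\R$ have a $1$-Lipschitz gradient. A point $x$ is an \emph{$\epsilon$-KKT point} of $w$ if $\dist(-\nabla w(x),N_{[0,1]^d}(x))\le\epsilon$. Let $K_d(\epsilon)$ be the least number of queries to $(w,\nabla w)$ with which a deterministic algorithm finds such a point for every such $w$. Vavasis~\cite{vavasis} proved that $K_2(\epsilon)=\Omega(\epsilon^{-1/2})$; see also~\cite{bm,hz}.

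This does not immediately bound the number of solves, because evaluations of $g$ could reveal $v$. We rule that out with a resisting oracle in the style of~\cite{ny}.

\begin{theorem}\label{thm:lower}
For each $d$ there is a constant $C_d$ with the following property. Consider the instances satisfying Assumptions~\ref{a:smooth}--\ref{a:oracle}, in the smooth case, with $\Theta=[0,1]^d$, $\cC$ the unit ball of $\R^m$, $z_0=0$, $\gamma=1$ and $L,G,\Delta\le C_d$. Let $0<\epsilon<1/2$. Suppose that a deterministic algorithm, on every such instance and for every $m$, makes at most $T$ solves and $B$ evaluations and returns $\bar z\in Z$ with $\|\cG(\bar z)\|\le\epsilon$ or $\cM(\bar z)\le\epsilon$. Then
\[
T\ge K_d(10\epsilon)-3,
\]
however large $B$ is, and even if every solve returns an exact minimizer. In particular, $T=\Omega(\epsilon^{-1/2})$ as $\epsilon\to0$ for $d=2$.
\end{theorem}

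\begin{proof}
We turn the algorithm into one for a given function $w$ on the cube.

\emph{Normalization.} Query $\nabla w(0)$. If $|\partial_iw(0)|>\sqrt d$, then $\partial_iw$ has constant sign on the cube, and we freeze coordinate $i$ at the endpoint where its KKT condition holds. View the result as a function on $[0,1]^d$ that ignores the frozen coordinates. Its approximate KKT points give those of $w$, with the same accuracy. After a second query we subtract its value at $0$. So we may assume that $w(0)=0$ and $\|\nabla w\|\le2d$ on the cube. By Whitney's extension theorem~\cite[Ch.~VI]{stein}, $w$ extends to $\R^d$ with a $\Lambda$-Lipschitz gradient, where $\Lambda$ depends only on $d$.

\emph{The instances.} Given points $\theta_1,\dots,\theta_k$ of the cube and orthonormal vectors $a_0,\dots,a_k\in\R^m$, put $u_0=-w$ and
\[
u_i(\theta)=-w(\theta_i)-\ip{\nabla w(\theta_i)}{\theta-\theta_i}+\tfrac\Lambda2\|\theta-\theta_i\|^2\qquad(1\le i\le k).
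\]
Then $u_i\ge u_0$, with equality at $\theta_i$. Let $A=2d^{3/2}+1$ and $\chi(c)=\max\{0,1-4\|c\|^2\}^2$, and define
\[
g(\theta,c)=\sum_{i=0}^k\chi(c-a_i)\bigl(u_i(\theta)-A\bigr).
\]
The terms have disjoint supports in $c$, and $u_0-A<0$ near the cube. Hence $v=-w-A$ near the cube, and $a_i$ is an exact minimizer of $g(\theta_i,\cdot)$. Disjointness also shows that $g$, $\nabla g$ and the Lipschitz constant of $\nabla g$ are bounded on $Z$ in terms of $d$ alone. Let $A'$ be such a bound on $\|\nabla_cg\|$, and set $f(\theta,c)=(A'+1)\|c\|^2$. We can now fix valid constants $L_f,L_g,L_v$, $L=\nu\ge1$ and $G$, and a bound on $\Delta$, that depend only on $d$. This determines $C_d$.

\emph{The simulation.} Take $m=T+B+1$ and run the algorithm. When it requests a solve at a new point $\theta_i$, query $w$ there. Return a unit vector $a_i$ orthogonal to $a_1,\dots,a_{i-1}$ and to the $c$-components of all evaluations so far. A repeated solve receives the earlier answer. Answer each evaluation using $f$ and the terms $i\ge1$ of $g$ created so far.

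When the algorithm stops, or is about to exceed either budget, choose $a_0$ by the same orthogonality rule. The $c$-component of each evaluation is at distance at least $1$ from every $a_i$ chosen later, so the omitted terms vanish near it. All answers are thus correct for the completed instance. Consequently the algorithm stops within its budgets, and its output $\bar z=(\bar\theta,\bar c)$ has the promised accuracy.

\emph{Recovering a KKT point.} There is a point $z'=(\theta',c')\in Z$ with
\[
\|z'-\bar z\|\le\epsilon,\qquad\dist\bigl(-\nabla F(z'),N_Z(z')\bigr)\le2\epsilon<1 .
\]
Indeed, take $z'=\proj_Z(\bar z-\nabla F(\bar z)/L)$ if $\|\cG(\bar z)\|\le\epsilon$, and $z'=P(\bar z)$ otherwise. If $\|c'\|\ge1/2$, every vector in $\nabla_cF(z')+N_\cC(c')$ has a component of at least $2(A'+1)\|c'\|-A'\ge1$ in the direction of $c'$, which is impossible. Hence $\|c'\|<1/2$. In that region $g$ vanishes and $\nabla_\theta F=\nabla w$. So $\theta'$ is a $2\epsilon$-KKT point of $w$.

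With one more query, compute $x=\proj_\Theta(\bar\theta-\nabla w(\bar\theta))$. The map $\theta\mapsto\theta-\proj_\Theta(\theta-\nabla w(\theta))$ is $3$-Lipschitz on the cube and has norm at most $2\epsilon$ at $\theta'$. Therefore $\|x-\bar\theta\|\le5\epsilon$. Since $\bar\theta-x-\nabla w(\bar\theta)\in N_\Theta(x)$, the point $x$ is a $10\epsilon$-KKT point. We made at most $T+3$ queries to $w$.
\end{proof}

\begin{remark}
For $d=2$, Theorems~\ref{thm:main} and~\ref{thm:lower} match up to a constant in the smooth case, and up to a factor $\log^{3/2}(1/\epsilon)$ without Assumption~\ref{a:v}. For $d\ge3$ we claim no matching bound, but Theorem~\ref{thm:lower} transfers every lower bound on $K_d$; see~\cite{fixeddim} for recent work on that single-level problem. Some restriction on $B$ is necessary, since exhaustive search over $\cC$ could otherwise replace the solver.
\end{remark}

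\section{Conclusions}
We studied how many lower-level solves are needed to find a stationary point of a penalized bilevel problem with a fixed number of hyperparameters. The filling stage reduces the problem to a search over the hyperparameters alone, using a number of gradient evaluations that does not depend on the number of model parameters. With two hyperparameters, as in PCE-Net, the number of solves falls from $O(\epsilon^{-2})$ to $O(\epsilon^{-1/2})$. This is optimal among deterministic methods with an evaluation count independent of $m$, and dropping smoothness of the value function costs at most a polylogarithmic factor.

Our results concern oracle calls, and we have not optimized the arithmetic cost of the $d$-dimensional subproblems. We also do not know whether the exchange between $q$ solves and $\epsilon^{-4}/q$ evaluations is the best possible for $d=2$.

\end{document}
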